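\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\SUP}{\mathrm{SUP}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ev}[1]{\mathsf{#1}}

\title{\bf Supervisors with Polynomial Memory for Multi-Agent Discrete-Event Systems with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partially observed discrete-event systems that consist of groups of identical agents, with no event shared inside a group and with a regular prefix-closed specification on the template events. We construct a safe supervisor that tracks the joint states of every $k$ agents. Its synthesis is independent of the number of agents, and for fixed $k$ it runs in polynomial memory and time. For a computable $k$, it permits any given behavior that is generated by a finite coordinator with identical local automata and lies in the supremal controllable and relatively observable sublanguage. In particular, every specification that is controllable and observable for all numbers of agents is enforced exactly with polynomial memory. For such specifications, every positive rational number is the exponent of the optimal memory in some instance, the exponent can be doubly exponential in the size of the templates, and comparing it with a given integer is undecidable. Exponential memory can be necessary if the whole supremal sublanguage is required, or if one event is shared by a whole group.
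\end{abstract}

\section{Introduction}

Machines in a factory or vehicles in a warehouse usually come in a few kinds, with many copies of each kind. A multi-agent discrete-event system (DES) has one template for each kind and leaves the number of copies open. Partial observation makes such systems expensive to control. The plant has exponentially many states and the usual supervisor stores a set of them, so a single state of the supervisor takes exponentially many bits. One would like to carry out the synthesis once, on the templates, and obtain a supervisor that is cheap to run and loses little against the monolithic one.

Rohloff and Lafortune \cite{RL} studied a single group of isomorphic agents, and Su and Lennartson \cite{SL} synthesized protocols from agent and requirement templates. Liu, Cai and Li \cite{LCL} computed a supervisor for a few relabeled agents and applied it to arbitrarily many. Liu, Komenda and Li \cite{LKL} extended this method to partial observation and to events shared between groups. They gave sufficient conditions for its safety and for its maximal permissiveness relative to the supremal relatively observable sublanguage. Masopust \cite{Mas} showed that one of these conditions, relabeling observation consistency, is PSPACE-complete to verify for a given plant, and that it can fail even when no event is shared inside a group. When the conditions fail, these results do not say whether any design on the templates can succeed.

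This paper answers that question for regular prefix-closed specifications and for agents that share no event inside a group. Firstly, we construct from the templates a safe supervisor $S_k$ that uses $O(n^k)$ bits for $n$ agents. Secondly, we prove that the construction is complete in the following sense (Theorem~\ref{main}). Take any behavior generated by a finite coordinator together with identical local automata. There is a computable $k$, independent of $n$, such that $S_k$ permits this behavior whenever the monolithic relatively observable supervisor does. No consistency condition is needed. Finally, we show that the polynomial bound cannot be improved in general (Theorem~\ref{lower}). Constant state size, the goal in \cite{LCL,LKL}, is therefore unattainable for some specifications that are controllable and observable for all $n$. Without the restriction on behaviors, or the one on shared events, exponential memory can be necessary (Theorem~\ref{expo}).

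The construction adapts the view abstraction of Abdulla, Haziza and Hol\'ik \cite{AHH}, who use anonymous views offline to verify parameterized systems and prove completeness for Petri nets. Our views keep the names of the agents and are updated with each observation. Czerwi\'nski et al.\ \cite{CLM} turn invariants of a product of well-structured systems into finite separating automata over a fixed alphabet. We use a similar product, but our alphabet grows with $n$ and no separator of bounded size need exist. Comparing two runs with equal observations is the standard test of observability \cite{Tsi}. The lower bounds use the connection between sizes of relations and entropy \cite{AGM,GT}, the nets of Mayr and Meyer \cite{MM}, and a theorem of Yashfe \cite{Yas}.

Section~2 fixes the model. Section~3 constructs the supervisor and proves its safety, and Section~4 studies its permissiveness. Section~5 bounds the number of agents that have to be examined. Section~6 contains the lower bounds, and Section~7 concludes.

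\section{Preliminaries}

Let ${\bf H}_1,\dots,{\bf H}_l$ be \emph{templates}, that is, deterministic finite generators over event sets $T_1,\dots,T_l$, which may overlap. Let $T=\bigcup_iT_i$, with observable events $T_o$ and controllable events $T_c$. A \emph{population} $N$ is a finite set of agents, each assigned to one of the $l$ groups. As in \cite{LKL}, we allow shared events only between groups.

\smallskip\noindent
(SEF) The event set $\Sigma_N$ consists of the pairs $(\tau,J)$, where $\tau\in T$ and $J\subseteq N$ contains exactly one agent of each group $i$ with $\tau\in T_i$, and no other agent.

\smallskip
The agents in $J$ \emph{take part} in $(\tau,J)$. The plant ${\bf G}_N$ has a copy of ${\bf H}_i$ for each agent of group $i$. It can execute $(\tau,J)$ if every agent in $J$ can execute $\tau$, and then only these agents move. The relabeling map is $R(\tau,J)=\tau$. An event is observable or controllable if its relabeling is, and $P$ is the projection that erases unobservable events. We make two further assumptions.

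\smallskip\noindent
(A1) The specification $E\subseteq T^*$ is the prefix-closed language of a deterministic finite generator ${\bf E}$. We write $E_N=R^{-1}(E)\cap L({\bf G}_N)$.

\noindent
(A2) Every string of uncontrollable events in $L({\bf G}_N)$ belongs to $E_N$.

\smallskip
A \emph{supervisor} $S$ for $N$ is a complete deterministic automaton over the observable events, each state of which is labeled by a set of disabled controllable events. Its \emph{memory} is the binary logarithm of its number of states. The closed-loop language is $L(S/{\bf G}_N)$, and $S$ is \emph{safe} if this language is contained in $E_N$. No supervisor is safe for a population that violates (A2).

A prefix-closed language $K\subseteq E_N$ is \emph{controllable} if $s\in K$, $\sigma$ uncontrollable and $s\sigma\in L({\bf G}_N)$ imply $s\sigma\in K$. It is \emph{relatively observable} \cite{CZW} if
\[
s\sigma\in K,\quad s'\in E_N,\quad P(s)=P(s'),\quad s'\sigma\in L({\bf G}_N)\quad\Longrightarrow\quad s'\sigma\in K .
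\]
Both properties are preserved by unions, so there is a largest $K$ that has both. We denote it by $\SUP_N$. For $T_c=T$ it is the monolithic benchmark of \cite{LKL}. We call $E$ \emph{achievable} if for every $N$ some supervisor has closed-loop language $E_N$. By \cite{LW}, this means that every $E_N$ is controllable and observable, or equivalently that $\SUP_N=E_N$ for all $N$.

\begin{definition}
A \emph{replicated automaton} ${\bf A}$ has finitely many central states, one of them initial, and finitely many local states, with an initial one for each group. For each $\tau\in T$ it has a set of rules. A rule rewrites a central state together with one local state for each group $i$ with $\tau\in T_i$.

A \emph{configuration over $N$} consists of a central state and a local state for each agent. The event $(\tau,J)$ is executed by applying any matching $\tau$-rule to the central state and the agents in $J$. We write $A_N$ for the set of strings executable from the initial configuration, and $|{\bf A}|$ for the total number of central and local states.
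\end{definition}

For example, $R^{-1}(F)\cap L({\bf G}_N)$ has this form for every nonempty regular prefix-closed $F\subseteq T^*$. So does the closed loop of any finite relabeled supervisor, also when it is combined with identical finite local controllers. We write ${\bf C}$ for the replicated automaton of $E_N$. Its central states are those of ${\bf E}$, and its local states are those of the templates.

For a configuration $c$ over $N$ and $I\subseteq N$, the \emph{view} $c|_I$ keeps the central state and the local states of the agents in $I$. A controllable event $\sigma\in\Sigma_N$ is \emph{dangerous} at a configuration $c$ of ${\bf C}$ over $N$ if, for some string $u\in\Sigma_N^*$ of uncontrollable events, the plant can execute $\sigma u$ from $c$ but ${\bf E}$ cannot execute $R(\sigma u)$. An event that is dangerous at $c|_I$ is dangerous at $c$, because the other agents can stay idle.

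\begin{lemma}\label{basic}
(i) Let $s\sigma\in\SUP_N$ with $\sigma$ controllable, and let $s'\in E_N$ with $P(s')=P(s)$. Then $\sigma$ is not dangerous at the configuration reached by $s'$.

(ii) If $T_c\subseteq T_o$, then $L(S/{\bf G}_N)\subseteq\SUP_N$ for every safe supervisor $S$.
\end{lemma}
\begin{proof}
(i) If $s'\sigma u\in L({\bf G}_N)$ with $u$ uncontrollable, relative observability gives $s'\sigma\in\SUP_N$. Controllability then gives $s'\sigma u\in\SUP_N\subseteq E_N$.

(ii) Two plant strings with the same projection contain the same controllable events after the same observations. Hence both or neither belong to $L(S/{\bf G}_N)$. This language is therefore relatively observable, and it is controllable.
\end{proof}

\section{Template Supervisor under Partial Observation}

The following proposition is proved in Section~5. The function $\kappa$ that appears in it is nondecreasing and computable, and satisfies $\kappa(r)\le 2^{2^{O(r^4)}}$. Put $r_0=\max(l,|{\bf C}|)$ and $k_0=\kappa(r_0)$.

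\begin{proposition}\label{danger}
If $\sigma$ is dangerous at $c$, then it is dangerous at a view $c|_I$ with $|I|\le k_0$. If (A2) fails for $N$, then it fails for a subset of at most $k_0$ agents.
\end{proposition}

For $k\ge k_0$ we define the supervisor $S_k$ in steps (P1)--(P4).

\smallskip\noindent
(P1) Compute the transitions of ${\bf C}$ for all populations of at most $k+l$ agents, and the dangerous events for all populations of at most $k_0$ agents. Up to renaming there are finitely many such populations.

\smallskip\noindent
(P2) A state of $S_k$ is a \emph{table} $V$. For every $I\subseteq N$ with $|I|\le k$, it holds a set $V_I$ of configurations of ${\bf C}$ over $I$. A configuration $d$ over $D\subseteq N$ is \emph{consistent} with $V$ if $d|_I\in V_I$ for all $I\subseteq D$ with $|I|\le k$. For $\sigma=(\tau,J)$, define the table $\sigma(V)$ by
\[
\sigma(V)_I=\{\,d'|_I \;:\; d \text{ over } I\cup J \text{ is consistent with } V \text{ and } d\xrightarrow{\sigma}d'\,\}.
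\]
Let $\cl(V)$ be obtained by replacing $V$ with the entrywise union $V\cup\sigma(V)$, for unobservable $\sigma$, until nothing changes.

\smallskip\noindent
(P3) Let $V^0$ be the table of views of the initial configuration. The state after an observation is given by $V(\eps)=\cl(V^0)$ and $V(w\sigma)=\cl(\sigma(V(w)))$.

\smallskip\noindent
(P4) After $w$, disable a controllable event $\sigma$ if it is dangerous at some $v\in V(w)_I$ with $|I|\le k_0$ and $\sigma\in\Sigma_I$.

\smallskip
Only (P1) is performed offline, and it does not depend on $N$. The population determines just the index set of the table.

\begin{theorem}\label{safe}
Suppose that (SEF), (A1) and (A2) hold and $k\ge k_0$. Then $S_k$ is safe. For fixed templates, specification and $k$, it has memory $O(|N|^k)$, and each update and each control decision take time polynomial in $|N|$.
\end{theorem}
\begin{proof}
We claim that the configuration $c$ reached by $s\in E_N$ is consistent with $V(P(s))$. This is clear for $s=\eps$. Let $c$ be consistent with $V$, and let $c\xrightarrow{\sigma}c'$ with $\sigma=(\tau,J)$. For $|I|\le k$, the view $c|_{I\cup J}$ is consistent with $V$ and moves to $c'|_{I\cup J}$. Thus $c'|_I\in\sigma(V)_I$. The claim follows by induction, since $\sigma(V(w))\subseteq V(w)$ for unobservable $\sigma$.

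Suppose that $S_k$ is not safe, and take a shortest closed-loop string outside $E_N$. By (A2) it has the form $s\sigma u$, where $\sigma$ is its last controllable event. Then $s\in E_N$, and $\sigma$ is dangerous at the configuration $c$ reached by $s$. By Proposition~\ref{danger}, it is dangerous at some $c|_I$ with $|I|\le k_0$. This view lies in $V(P(s))_I$, so $\sigma$ is disabled, a contradiction.

A table has $O(|N|^k)$ entries of bounded size. The computation of $\cl$ needs $O(|N|^k)$ rounds, each of which examines $O(|N|^{k+l})$ pairs $(I,\sigma)$. A decision needs one pass through the table.
\end{proof}

\begin{example}
Consider a factory in which machines break down unobservably and the specification protects a buffer. Assume that each unobservable event belongs to one template and is a self-loop at every state of ${\bf E}$. After $w\in P(E_N)$, the possible configurations form a product $\{q\}\times\prod_{j\in N}B_j$, where $B_j$ is the local state estimate of agent $j$. Step (P2) maps the views of this product into the views of the next one. By induction, every element of $V(w)_I$ is a view of a configuration reached by a string of $E_N$ with projection $w$. Lemma~\ref{basic}(i) now gives $\SUP_N\subseteq L(S_{k_0}/{\bf G}_N)$ for every $N$.
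\end{example}

\section{Permissiveness of the Template Supervisor}

In general, unobservable events correlate the states of arbitrarily many agents. The table then contains views that cannot occur. We show that for large enough $k$ these views never cause a required event to be disabled.

\begin{definition}
Let $a$ be a configuration of a replicated automaton ${\bf A}$ over $N$, and let $d$ be a configuration of ${\bf C}$ over $D\subseteq N$. The pair $(a,d)$ is a \emph{conflict} if there are $s\in\Sigma_N^*$, $s'\in\Sigma_D^*$ and a controllable $\sigma\in\Sigma_D$ such that
\begin{itemize}
\item $P(s)=P(s')$,
\item ${\bf A}$ can execute $s\sigma$ from $a$, and
\item $s'$ leads from $d$ to a configuration at which $\sigma$ is dangerous.
\end{itemize}
If $u\in\Sigma_D^*$ is an uncontrollable string that shows the danger, we call $(s,s',\sigma,u)$ a \emph{witness}.
\end{definition}

The two configurations are allowed to have different domains. This is needed because unobservable moves of ${\bf A}$ may involve agents about which a view says nothing. Put $k_{\bf A}=\kappa(\max(r_0,|{\bf A}|))$. The next proposition is also proved in Section~5.

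\begin{proposition}\label{small}
Every conflict has a witness in which at most $k_{\bf A}$ agents take part.
\end{proposition}

\begin{theorem}\label{main}
Suppose that (SEF) and (A1) hold. Let ${\bf A}$ be a replicated automaton and $k\ge k_{\bf A}$. For every population $N$,
\[
A_N\subseteq\SUP_N\quad\Longrightarrow\quad A_N\subseteq L(S_k/{\bf G}_N)\subseteq E_N .
\]
\end{theorem}
\begin{proof}
Since $\eps\in\SUP_N$, controllability gives (A2), and Theorem~\ref{safe} gives the last inclusion. By Lemma~\ref{basic}(i), the initial configurations $a_0$ of ${\bf A}$ and $c_0$ of ${\bf C}$ over $N$ do not form a conflict. From now on we use only this fact and $A_N\subseteq L({\bf G}_N)$.

Conflicts have three properties.
\begin{itemize}
\item[(C1)] If $(a,d|_I)$ is a conflict, so is $(a,d)$. The same witness works.
\item[(C2)] If $(a,d)$ is a conflict, so is $(a,d|_I)$ for some $I$ with $|I|\le k$. Take the witness of Proposition~\ref{small}, and let $I$ be the set of agents that take part in $s'\sigma u$.
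\item[(C3)] If $a\xrightarrow{t}a'$, $d\xrightarrow{t'}d'$, $P(t)=P(t')$ and $(a',d')$ is a conflict, so is $(a,d)$. Replace $s$ by $ts$ and $s'$ by $t's'$ in the witness.
\end{itemize}
Let $X(w)$ be the set of configurations of ${\bf A}$ reachable from $a_0$ by strings with projection $w$. Call a table $V$ \emph{good for $w$} if no $a\in X(w)$ forms a conflict with an element of any $V_I$. By (C2), no $a\in X(w)$ then forms a conflict with any configuration that is consistent with $V$, whatever its domain.

The table $V^0$ is good for $\eps$. Indeed, a conflict $(a,c_0|_I)$ with $a\in X(\eps)$ would give the conflict $(a_0,c_0)$ by (C1) and (C3).

Next, let $V$ be good for $w$ and let $\sigma$ be any event. We show that $\sigma(V)$ is good for $wP(\sigma)$. Suppose that $(a',v)$ is a conflict with $a'\in X(wP(\sigma))$ and $v\in\sigma(V)_I$. By (P2), we have $v=d'|_I$, where $d\xrightarrow{\sigma}d'$ and $d$ is consistent with $V$. There are also $a\in X(w)$ and a string $t$ with $a\xrightarrow{t}a'$ and $P(t)=P(\sigma)$. By (C1) the pair $(a',d')$ is a conflict, and by (C3) so is $(a,d)$. This contradicts the goodness of $V$.

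A union of tables that are good for $w$ is good for $w$. Hence $\cl$ preserves goodness, and by induction $V(w)$ is good for $w$ for every $w$.

Finally, let $s\sigma\in A_N$ with $\sigma$ controllable. Some $a\in X(P(s))$ can execute $\sigma$. If $S_k$ disabled $\sigma$ after $P(s)$, then $\sigma$ would be dangerous at an element $v$ of the table $V(P(s))$. The pair $(a,v)$ would be a conflict, with both strings empty, which is impossible. Induction on the length of strings gives $A_N\subseteq L(S_k/{\bf G}_N)$.
\end{proof}

Note that $S_k$ is built without knowledge of ${\bf A}$. A single supervisor serves all replicated automata up to a given size. We say that $S$ \emph{solves} $({\bf A},E)$ for $N$ if $A_N\subseteq L(S/{\bf G}_N)\subseteq E_N$.

\begin{corollary}\label{cor}
Suppose that (SEF) and (A1) hold.

(i) If $E$ is achievable, then $L(S_{k_0}/{\bf G}_N)=E_N$ for all $N$.

(ii) If $T_c\subseteq T_o$, then $S_{k_{\bf A}}$ solves $({\bf A},E)$ for every population for which any supervisor does.
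\end{corollary}
\begin{proof}
For (i), take ${\bf A}={\bf C}$ in Theorem~\ref{main}. For (ii), combine that theorem with Lemma~\ref{basic}(ii).
\end{proof}

\begin{remark}
If $A_N\subseteq\SUP_N$ for all $N$, the supervisor need not be told the population. Run (P2)--(P4) with countably many agents in each group, taking $\cl(V)$ to be the least table that contains $V$ and is closed under the unobservable events. Witnesses and derivations of table entries are finite, so the proofs of safety and permissiveness remain valid. The table is invariant under renaming, within a group, the agents that have not been observed yet. It therefore suffices to store it for the observed agents and $k$ further agents of each group. New agents can then join at run time.
\end{remark}

\section{Verification on Small Populations}

We use Rackoff's bound \cite{Rac} in the following form. There is a computable nondecreasing function $\rho(p)=2^{2^{O(p\log p)}}$ such that, in any Petri net with $p$ places and arcs of weight one, a place that can be marked from a given marking can be marked from it by at most $\rho(p)$ firings. The bound does not depend on the marking.

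\begin{proof}[Proof of Propositions~\ref{danger} and~\ref{small}]
Let $r=\max(r_0,|{\bf A}|)$. We build a net whose firing sequences are the witnesses. Each agent is a token in a place $(i,x,y)$. Here $i$ is its group, $x$ is its local state in ${\bf A}$, and $y$ is its local state in ${\bf C}$, or $\bot$ if the agent is outside $D$. One further token is the control token. In phase one it records the central states of ${\bf A}$ and ${\bf C}$, and in phase two it records the state of ${\bf E}$. There is also a target place. The transitions are of the following kinds.
\begin{enumerate}
\item In phase one, ${\bf A}$ alone executes an unobservable event.
\item In phase one, ${\bf C}$ alone executes an unobservable event.
\item In phase one, both execute an observable event on the same tokens.
\item In phase one, ${\bf A}$ and the plant execute a controllable event on the same tokens, and phase two begins.
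\item In phase two, the plant executes an uncontrollable event.
\end{enumerate}
Tokens with $y=\bot$ take part only in kind 1. In kinds 4 and 5, the control token follows ${\bf E}$ if ${\bf E}$ can execute the event, and moves to the target otherwise. By (SEF), each transition moves the control token and at most one token of each group. All arcs thus have weight one, and the number of places is at most some $p(r)=O(r^3)$.

A witness gives a firing sequence that marks the target: interleave $s$ and $s'$ along their common projection, and continue with $\sigma u$ up to the first event that ${\bf E}$ rejects. Conversely, a firing sequence that marks the target gives a witness once its tokens are named by agents. By Rackoff's bound, every conflict has a witness with at most $l\rho(p(r))$ agents. Put $\kappa(r)=r(\rho(p(r))+1)$. This proves Proposition~\ref{small}.

For Proposition~\ref{danger}, take ${\bf A}={\bf C}$ and start the net in phase two. For (A2), start it from the initial configuration. For a dangerous event $\sigma$, either ${\bf E}$ rejects $\sigma$ itself, or we start the net from the configuration after $\sigma$. The event $\sigma$ adds at most $l$ agents.
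\end{proof}

\begin{proposition}\label{cutoff}
Suppose that (SEF) and (A1) hold, that $A_N\subseteq L({\bf G}_N)$ for all $N$, and that ${\bf A}={\bf C}$ or $T_c\subseteq T_o$. Then $({\bf A},E)$ can be solved for all populations if and only if it can be solved for all populations of at most $k_{\bf A}$ agents. This is decidable. In particular, achievability is decidable.
\end{proposition}
\begin{proof}
If there is a solution for $N$, then (A2) holds and $A_N\subseteq\SUP_N$, so $(a_0,c_0)$ is not a conflict. Conversely, if (A2) holds and $(a_0,c_0)$ is not a conflict, the proofs of Theorems~\ref{safe} and~\ref{main} show that $S_{k_{\bf A}}$ is a solution. By Propositions~\ref{danger} and~\ref{small}, a failure of either condition already occurs in a subset of at most $k_{\bf A}$ agents. For each population, both conditions are reachability questions in finite automata.
\end{proof}

\section{Memory Required for Supervision}

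A \emph{problem} consists of templates and a pair $({\bf A},E)$. It is \emph{solvable} if it has a solution for every population. Let $m(n)$ be the least memory of a solution for $n$ agents in each group. This solution may be designed for that particular $n$. We consider two classes of solvable problems, both with $T_c\subseteq T_o$.

\smallskip\noindent
(I) There are two groups and ${\bf A}={\bf C}$, so that $E$ is achievable.

\noindent
(II) There is one group, hence no shared event, and $A_N=R^{-1}(F)\cap L({\bf G}_N)$ for a regular prefix-closed language $F$.

\smallskip
In both classes, $m(n)$ is bounded by a polynomial, by Corollary~\ref{cor}.

\begin{theorem}\label{lower}
The following statements hold in each of the classes (I) and (II).

(i) For every rational $\alpha>0$, some problem has $m(n)=\Omega(n^\alpha)$ and $m(n)=O(n^\alpha\log n)$.

(ii) For every $p\ge1$, some problem of size polynomial in $p$ has $m(n)=\Omega(n^{2^{2^p}})$.

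(iii) No algorithm decides, given a problem in the class and an integer $\alpha$, whether $m(n)=O(n^{\alpha-\eps})$ for some $\eps>0$.
\end{theorem}

By (i), no fixed $k$ suffices in Theorem~\ref{main}. By (ii), the doubly exponential growth of $\kappa$ is necessary. By (iii), although an upper bound on the exponent is computable, the best exponent cannot be compared effectively with an integer.

\subsection{From separation to supervision}

Write $[n]=\{1,\dots,n\}$ and call its elements \emph{names}. A \emph{tag automaton}, a variant of the class memory automata of \cite{BS}, has finitely many control states and finitely many tags. Initially all names carry the same tag. A rule $(q,x,\gamma,q',x')$ applies in control state $q$ to any name $j$ with tag $x$. It changes the state to $q'$ and the tag to $x'$, and it reads the letter $(\gamma,j)$, or nothing if $\gamma=\eps$.

Some control states are \emph{yes} states and some others are \emph{no} states. Let $Y_n$ and $Z_n$ be the sets of words that have a run, with names in $[n]$, ending in a yes state and in a no state, respectively. A \emph{separator} is a complete deterministic automaton that accepts all of $Y_n$ and none of $Z_n$. Let $\sep(n)$ be the binary logarithm of the least number of states of a separator.

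\begin{lemma}\label{real}
From a tag automaton with $Y_n\cap Z_n=\emptyset$ for all $n$, one can construct in polynomial time a problem of class (I) and a problem of class (II), each with $m(n)=\sep(n)+O(1)$.
\end{lemma}
\begin{proof}
For class (I), the groups are \emph{managers}, which hold control states, and \emph{workers}, which hold tags. A private event $\ev{on}$ takes a manager from its initial state to the initial control state. Each rule $\theta=(q,x,\gamma,q',x')$ is an unobservable shared event. It moves a manager from $q$ and a worker from $x$ to new states called $\theta$. From these states a shared event $\gamma$ moves them to $q'$ and $x'$. This event is observable, except that for $\gamma=\eps$ we use a fixed unobservable event.

In a yes state or a no state, the manager has a private unobservable event $\ev{yes}$ or $\ev{no}$, respectively. After it the manager can only execute a private event $\ev{go}$ and then stop. The events $\ev{on}$ and $\ev{go}$ are observable, and they are the only controllable events. Let $E$ be the prefix closure of $\ev{on}\,(T\setminus\{\ev{on},\ev{no}\})^*\,\ev{no}$. On the plant, it forbids exactly a second $\ev{on}$ and a $\ev{go}$ after $\ev{no}$.

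In $E_N$ at most one manager is active, and at most one worker is in a state $\theta$. With $n$ workers, the plant therefore simulates the runs of the tag automaton with names in $[n]$. After the observation $\ev{on}\,w$, the event $\ev{go}$ can occur legally if and only if $w\in Y_n$, and illegally if and only if $w\in Z_n$. Thus a separator, with one extra state for the time before $\ev{on}$, is a supervisor with closed loop $E_N$. Conversely, any such supervisor gives a separator when we fix the active manager.

For class (II), delete the managers and $\ev{on}$, and give the workers self-loops $\ev{yes}$, $\ev{no}$ and $\ev{go}$ in all states. Let $M\subseteq T^*$ be the language of the manager template started after $\ev{on}$. Let $F$ consist of the strings of $M$ without $\ev{no}$. Let $E$ consist of the strings that have no prefix in $M\cap T^*\,\ev{no}\,\ev{go}$. A supervisor is a solution exactly when it enables all $\ev{go}$ events after words of $Y_n$ and disables them all after words of $Z_n$.
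\end{proof}

\subsection{Rational exponents}

We use words that are sequences of commands. A \emph{write} specifies an \emph{address} $u\in[n]^\lambda$, with $\lambda$ fixed, and a bit. It is spelled as $\lambda$ letters. The last command is a \emph{read} of an address. A write \emph{expires} when its address is written again, and possibly earlier by a rule that does not depend on the bits. Until then it is \emph{live}.

The tag automaton checks the format of the word and guesses one write. It stores the bit and tags each name $j$ with $\{i:u_i=j\}$. For each later letter it thus knows which coordinates of $u$ equal the name in that letter. For the rules used below, this information and finite control suffice to detect expiry, at which point the run stops. If the address read is $u$, the run ends in a yes state for bit $1$ and in a no state for bit $0$. An address has at most one live write, so $Y_n\cap Z_n=\emptyset$.

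Let $\mu(n)$ be the largest number of simultaneously live writes in a correctly formed word. For $n\ge2$,
\begin{equation}\label{mu}
\mu(n)\le\sep(n)=O(\mu(n)\log n).
\end{equation}
For the first inequality, vary the bits of $\mu(n)$ live writes. Any two of the resulting words are distinguished by a read. For the second, a separator stores the current command and each live address, together with its bit and the finite information needed to detect its expiry. If more than $\mu(n)$ writes are live, the word is incorrectly formed and the separator may give up.

One kind of expiry rule comes from a set $\Phi$ of \emph{functional dependencies} $U\to W$, where $U,W\subseteq[\lambda]$. A write expires if, for some $U\to W$ in $\Phi$, a later address agrees with its address on $U$ but not on $W$. The live addresses then form a relation that satisfies $\Phi$. Conversely, writing each row of such a relation once leaves all rows live. Hence $\mu(n)$ is the largest size of a relation in $[n]^\lambda$ that satisfies $\Phi$.

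\begin{proof}[Proof of Theorem~\ref{lower}(i)]
By Lemma~\ref{real} and (\ref{mu}), it suffices to obtain $\mu(n)=\Theta(n^\alpha)$.

First let $\alpha=p/q\ge1$. Take coordinates $x_1,\dots,x_p,y_1,\dots,y_p$ and the dependencies
\[
y_i\to(x_i,\dots,x_{i+q-1}),\qquad (x_1,\dots,x_p)\to y_i,
\]
with indices modulo $p$. A row is determined by its $x$-part. Each of the $p$ windows $(x_i,\dots,x_{i+q-1})$ takes at most $n$ values, and each $x_i$ lies in $q$ windows. Shearer's inequality \cite{CGFS} states that if each coordinate lies in at least $q$ sets of a family, then the $q$th power of the size of a relation is at most the product of the sizes of its projections to these sets. So $\mu(n)^q\le n^p$. Conversely, let each $x_i$ range over $\lfloor n^{1/q}\rfloor$ values and let $y_i$ encode its window. This gives $\lfloor n^{1/q}\rfloor^p$ rows.

Now let $\alpha=p/(p+q)$ with $p,q\ge1$, and take $\lambda=p$. Writes are commands of level $0$. We add \emph{signals} of levels $1,\dots,q$. A signal has two letters, which name its \emph{payer} and its \emph{target}. In a correctly formed word all payers are distinct, which the automaton checks with one more bit in the tags. So there are at most $n$ signals. A write expires if, for some $t\in[q]$ and some name $j$ in its address, two later commands of level $t-1$ have no signal of level $t$ with target $j$ between them.

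Suppose that $\mu\ge2^{p+1}$ writes are live. The oldest $\lceil\mu/2\rceil$ of them contain $\nu\ge(\mu/2)^{1/p}\ge2$ distinct names. Let $c_t$ count the commands of level $t$ after the last of these writes. Then $c_0\ge\lfloor\mu/2\rfloor\ge2$, and inductively
\[
c_t\ge\nu(c_{t-1}-1)\ge\nu c_{t-1}/2\ge 2 .
\]
Hence $n\ge c_q\ge(\nu/2)^q\lfloor\mu/2\rfloor=\Omega(\mu^{1+q/p})$, which gives $\mu(n)=O(n^\alpha)$.

For the converse put $\nu=\lfloor(n/q)^{1/(p+q)}\rfloor$. Let $B_{q+1}$ be empty. Let $B_t$ consist, for $j=1,\dots,\nu$ in turn, of a signal of level $t$ with target $j$ followed by $B_{t+1}$. Write all addresses in $[\nu]^p$, and follow each write by $B_1$. Every command of level $t-1$ is directly followed by $B_t$, so no write expires. There are at most $q\nu^{p+q}\le n$ signals, so distinct payers can be chosen. Thus $\mu(n)\ge\nu^p=\Omega(n^\alpha)$.
\end{proof}

\subsection{Size and undecidability of the exponent}

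Put $\beta=2^{2^p}$. Mayr and Meyer \cite{MM} construct a Petri net of size $O(p)$ in which the reverse of every transition is also a transition. It has places $\ev s,\ev f,\ev c,\ev b$ with the following property. The markings reachable from $\ev s+\ev c$ that mark $\ev s$ or $\ev f$ are exactly $\ev s+\ev c$ and $\ev f+\ev c+\beta\,\ev b$.

It follows that, for $t\le\beta$, the place $\ev s$ can be marked from $\ev f+\ev c+t\,\ev b$ if and only if $t=\beta$. For $t=\beta$, this is reversibility. For $t<\beta$, adding $\beta-t$ tokens would give a marking that is reachable from $\ev s+\ev c$ and marks both $\ev s$ and $\ev b$.

\begin{proof}[Proof of Theorem~\ref{lower}(ii)]
Now a write is a list of names of any length together with a bit, and the final read is a list of names. Lists are delimited by letters whose names are ignored. The tag automaton simulates two copies of the net by rules that read nothing. One component of a tag records in which place, if any, the name serves as a token. Another component is a flag. A run proceeds as follows.
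\begin{enumerate}
\item It runs the first copy from $\ev s+\ev c$ until $\ev f$ is marked, and so obtains $\beta$ tokens in $\ev b$.
\item It guesses a write and stores its bit. Each name in this write must be unflagged. The name is then flagged, and one of the $\beta$ tokens is consumed.
\item It checks that every later write contains an unflagged name.
\item Each name in the read must be flagged. Its flag is removed, and a token is put into the place $\ev b$ of the second copy.
\item It adds $\ev f+\ev c$ to the second copy and runs it until $\ev s$ is marked. It then answers with the stored bit.
\end{enumerate}
This automaton has size polynomial in $p$. In a successful run, at most $\beta$ names are flagged, and the read lists $\beta$ distinct flagged names. The guessed write and the read therefore list the same set. By step~3, only the last write of that set can succeed. Hence $Y_n\cap Z_n=\emptyset$.

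Let $n$ be large enough to supply the tokens for one successful simulation. This threshold depends only on $p$. Write every $\beta$-element subset of $[n]$ once, with an arbitrary bit. Each of the bits can then be read. So $\sep(n)\ge\binom n\beta$, and Lemma~\ref{real} applies.
\end{proof}

A function $h$ on the subsets of $[d]$ is \emph{almost entropic} if it is a pointwise limit of functions $U\mapsto H(X_U)$. Here $X_1,\dots,X_d$ are random variables on a finite probability space, and $H$ is joint entropy in bits. Almost entropic functions form a closed convex cone \cite{Yeu}. Yashfe \cite[Theorem~1]{Yas} proved that it is undecidable whether a given integer-valued $h$ is almost entropic. The passage from random variables to relations below uses type classes, as in \cite{CY,GT}.

\begin{proof}[Proof of Theorem~\ref{lower}(iii)]
Let $h$ be integer-valued. We may assume that $h(\emptyset)=0$ and that $h$ is monotone and submodular, since otherwise it is not almost entropic. An element $i$ with $h(\{i\})=0$ then does not affect any value of $h$ and can be deleted. So assume that $d\ge1$ and $h(U)\ge1$ for all nonempty $U$. Put $\alpha=h([d])+1$.

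For each nonempty $U\subseteq[d]$, an address has a block $y_U$ of $h(U)$ coordinates and a block $z_U$ of $\alpha-h(U)\ge1$ coordinates. Write $x_U=(y_{\{i\}})_{i\in U}$. Let $\Phi$ consist of the dependencies
\[
y_U\to x_U,\qquad x_U\to y_U,\qquad (y_U,z_U)\to\text{all coordinates}.
\]
Then $\mu(n)\le n^\alpha$. By Lemma~\ref{real} and (\ref{mu}), it suffices to show that $\limsup\log\mu(n)/\log n=\alpha$ if and only if $h$ is almost entropic.

Suppose that a relation satisfying $\Phi$ has at least $n^{\alpha-\eps}$ rows, where $n\ge2$. Choose a row uniformly at random. Then
\begin{gather*}
H(y_U)\le h(U)\log n,\qquad H(z_U)\le(\alpha-h(U))\log n,\\
H(y_U)+H(z_U)\ge(\alpha-\eps)\log n .
\end{gather*}
Since $H(x_U)=H(y_U)$, we obtain $|H(x_U)/\log n-h(U)|\le\eps$ for all $U$. If such relations exist for every $\eps>0$, then $h$ belongs to the closed cone.

Conversely, let $h$ be almost entropic and let $\eps>0$. By continuity of entropy, there are $X_1,\dots,X_d$ with rational joint probabilities such that $|H(X_U)-h(U)|<\eps$ for all $U$. Let $t$ be a large multiple of the common denominator. Let $\mathcal T$ be the set of sequences of $t$ joint values that have exactly this empirical distribution, and let $\mathcal T_U$ be its projection to the components in $U$. Permutations of the $t$ positions preserve $\mathcal T$ and act transitively on it. Hence all fibers over $\mathcal T_U$ have the same size, and $|\mathcal T_U|$ is a multinomial coefficient of size $2^{t(H(X_U)+o(1))}$.

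Index the rows by $\mathcal T\times\{0,1\}^t$. For large $t$ there are at least $2^{t(\alpha-\eps)}$ indices. Moreover, $|\mathcal T_U|\le2^{t(h(U)+\eps)}$, and at most $2^{t(\alpha-h(U)+2\eps)}$ indices lie over one element of $\mathcal T_U$. Put $n=\lceil2^{t(1+2\eps)}\rceil$. Both $h(U)$ and $\alpha-h(U)$ are at least $1$. So the block $y_U$ can encode the element of $\mathcal T_U$ injectively, and $z_U$ can encode the position of the index in its fiber. The resulting rows are distinct and satisfy $\Phi$. The upper limit is therefore at least $(\alpha-\eps)/(1+2\eps)$, for every $\eps>0$.
\end{proof}

\subsection{Necessity of the assumptions}

Theorem~\ref{main} concerns behaviors of replicated automata, and it assumes (SEF). Neither restriction can be dropped.

\begin{theorem}\label{expo}
In each of the following cases there are two fixed templates and a fixed specification, with $T_c\subseteq T_o$, for which $\binom n{\lfloor n/2\rfloor}$ bits of memory are necessary when each group has $n$ agents.

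(i) Assumption (SEF) holds, and the closed-loop language must be $\SUP_N$.

(ii) One event is shared by all agents of a group, the specification is achievable, and the closed-loop language must be $E_N$.
\end{theorem}
\begin{proof}
Consider words that list sets of names $U_1,\dots,U_t$ and then a query set $W$. A tag automaton guesses for each name, at its first occurrence, whether it is \emph{in} or \emph{out}. It is in a no state if every $U_i$ contained a name that is out and all names of $W$ read so far are in. Such a run exists if and only if no $U_i$ is contained in $W$.

Two different families of $\lfloor n/2\rfloor$-element sets are distinguished by a query $W$ from their symmetric difference. Hence a deterministic automaton that decides membership in $Z_n$ for these words has at least $2^{\binom n{\lfloor n/2\rfloor}}$ states.

For (i), add a branch on which every word leads to a yes state, and build the managers, the workers and $E$ as in Lemma~\ref{real}. A safe supervisor must disable $\ev{go}$ after words of $Z_n$. Disabling $\ev{go}$ only there, and disabling a second $\ev{on}$, is safe. So this supervisor has the largest safe closed loop, which is $\SUP_N$ by Lemma~\ref{basic}(ii). Every supervisor with this closed loop decides membership in $Z_n$.

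For (ii), add instead a branch that guesses $i$, tags the names in $U_i$ as \emph{pending}, and clears this tag when a name occurs in $W$. The branch is in a yes state during the query. Let $\ev{yes}$ be shared by the acting manager and all workers, as a self-loop at every worker state that is not pending. Then $\ev{yes}$ can occur if and only if some $U_i$ is contained in $W$. Thus $\ev{go}$ is never both legal and illegal after the same observation, and $E$ is achievable. Again every supervisor with closed loop $E_N$ decides membership in $Z_n$ for the words considered.
\end{proof}

\section{Conclusion}

For regular prefix-closed specifications, and with no event shared inside a group, synthesis on a bounded number of agents recovers every replicated behavior that the monolithic relatively observable supervisor permits. The resulting supervisor needs polynomial memory, where the usual state estimate needs exponential memory. The optimal exponent can be any positive rational number, and it is undecidable whether it is smaller than a given integer.

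We have not treated nonblockingness. When some controllable events are unobservable, our completeness theorem is relative to $\SUP_N$ and not to all safe supervisors. We also leave open whether the optimal exponent can be irrational.

\end{document}
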